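# Optimality by Agreement: Minimax Rates of Zero-shot Translation for Every Bounded Sentence-level Metric

Claude

*Autonomous unpublished manuscript*

**Abstract.** A system that translates between $k$ languages usually has parallel data for only a few pairs. We ask how close it can come to a fully supervised system, assuming only that all corpora are drawn from one joint distribution. The system returns a model from a prescribed class for each direction, and we measure its regret against the best model in the class, averaged over directions. For every bounded sentence-level evaluation metric, we (i) define a function $\omega$ that depends on the metric alone, (ii) prove that the minimax regret with $d(k-1)$ bilingual corpora lies between $\omega(1/d)/256$ and $2\omega(1/d)$ for $1\le d\le k/8$, and (iii) attain the upper bound by a contrastive form of agreement training. The worst case is over distributions and model classes, and inputs may carry context that the metric does not score. Consequently, either linearly many corpora suffice for any fixed accuracy, or small regret requires almost all pairs. Over sentences of unbounded length and vocabulary, the rate is $d^{-1/2}$ for $n$-gram F1, $(\log d)^{-\Theta(1)}$ for sentence BLEU, and constant for normalized edit distance.

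## 1 Introduction

Supervising every direction between $k$ languages takes $\binom k2$ parallel corpora. Multilingual systems are trained on far fewer and translate the remaining directions *zero-shot* (Johnson et al., 2017). The hope is that $O(k)$ corpora can do nearly the work of all of them.

Al-Shedivat and Parikh (2019) formalized this hope as *zero-shot consistency* with respect to a loss. They proposed to achieve it by agreement: both sides of a parallel pair are translated into a third language, and the two outputs are trained to match. Their guarantee concerns cross-entropy when the training loss is close to zero. Their experiments concern BLEU, on data where even supervised translation is far from perfect. For which metrics can zero-shot translation approach supervised quality, and with how many corpora? Could some other principle do better than agreement?

In this work, we answer both questions for every bounded sentence-level metric. First, we attach to the metric an *agreement modulus* $\omega$. It measures how large a difference in quality can be while remaining nearly invisible in pairwise statistics. Next, we give an agreement objective that uses $d$ random hub languages and has expected regret at most $2\omega(1/d)$, averaged over directions. This holds for every joint distribution and all model classes. Finally, we show that for $d\le k/8$ no method improves on it by more than a universal constant in the worst case, even with adaptively chosen corpora of infinite size.

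The lower bound allows inputs to carry context, and it applies to methods that return a model from the prescribed class. If scores may include a known penalty, it applies to unrestricted translators too.

The modulus separates metrics that are often used interchangeably. For guarantees uniform in the number of languages, sentence length and vocabulary, small regret $\delta$ costs $\Theta(\delta^{-2})$ corpora per language under $n$-gram F1, and $\exp(\delta^{-\Theta(1)})$ under sentence BLEU. Under normalized edit distance it requires almost every pair.

## 2 Related work

Pivoting and distillation transfer supervision through an intermediate language (Utiyama and Isahara, 2007; Chen et al., 2017). Agreement training (Al-Shedivat and Parikh, 2019), which builds on Liang et al. (2006), does so within a multilingual objective. It is our starting point.

The closest theoretical result is that of Zhao et al. (2020). They show that linearly many corpora suffice when the languages follow a shared encoder-decoder generative model. Mehta and Harchaoui (2025) bound the error of prediction through an intermediate view by a term that measures conditional dependence. We assume neither a generative model nor conditional independence. Agreement has also been used to estimate accuracy without labels (Platanios et al., 2014) and to pool the features of predictors that observe common examples (Collina et al., 2025).

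Several of our tools have earlier sources. Describing a minimax risk by a modulus and dualizing it follows Donoho and Liu (1991) and Polyanskiy and Wu (2019). Our update resembles the structured perceptron (Collins, 2002), with a whole language in place of an example. Its analysis uses a quadratic potential in the manner of Blackwell (1956), followed by an online-to-batch argument. Our lower bound makes approximate pairwise independence exact by mixing, as do Alon et al. (2003). The BLEU lower bound adapts the pattern matrix method (Sherstov, 2011). The edit distance example uses cheap cyclic shifts, as in Khot and Naor (2006).

## 3 Background

### 3.1 Notation

**Languages.** Language $i\in[k]$ has a countable input space $\mathcal X_i$. An input is a sentence together with any context available to the translator. Equivalent inputs $(X_1,\dots,X_k)$ have an arbitrary, unknown joint distribution $P$. The sentence itself, $Y_i$, is a known function of $X_i$. It serves as the reference when $i$ is the target.

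**Corpora.** The corpus $\{i,j\}$ consists of independent draws of $(X_i,X_j)$. Unless we give a sample size, corpora are infinite, so that collecting one reveals the law of $(X_i,X_j)$. Monolingual corpora are free. There are no multi-parallel corpora.

**Translation.** A *metric* is any function $u:\mathcal A\times\mathcal Y\to[0,1]$, where $\mathcal A$ and $\mathcal Y$ are countable sets of outputs and references. Higher values are better. Each direction has a known nonempty class $\mathcal F_{ij}$ of models $f:\mathcal X_i\to\mathcal A$. The score and regret of a model are
$$U_{ij}(f)=\mathbb E\,u(f(X_i),Y_j),\qquad \operatorname{reg}_{ij}(f)=\sup_{g\in\mathcal F_{ij}}U_{ij}(g)-U_{ij}(f).$$

### 3.2 Agreement-based training

Suppose $g$ is a supervised model for $h\to j$ and the corpus $\{i,h\}$ is available. Given a similarity $K$ between outputs, we can train $f\in\mathcal F_{ij}$ to maximize
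$$\mathbb E\,K\big(f(X_i),g(X_h)\big).$$
For exact match and sampled outputs, this is an average collision probability. The agreement term of Al-Shedivat and Parikh (2019) is the logarithm of such a probability.

Averaging this objective over supervised teachers is not enough. Let the metric and $K$ be exact match, and let $Y_j$ and $W$ be independent fair bits. Suppose two thirds of the sources can only output $W$, while the rest can output $W$ or $Y_j$. The average agreement with optimal teachers is $5/6$ for $W$ and $2/3$ for $Y_j$. The student therefore copies the teachers' common error, however many teachers it has.

## 4 Zero-shot regret & the agreement modulus

Since supervised translation is imperfect, we compare zero-shot models with what supervision could have achieved.

**Definition 1 (Minimax Zero-shot Regret).** A *method with budget $m$* collects at most $m$ corpora, possibly adaptively and at random, and returns $\hat f_{ij}\in\mathcal F_{ij}$ for all $i\ne j$. Define
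$$R_u(k,m)=\inf_{\text{methods}}\ \sup\ \frac1{k(k-1)}\sum_{i\ne j}\mathbb E\operatorname{reg}_{ij}(\hat f_{ij}),$$
where the supremum is over input spaces, reference maps, model classes and $P$.

We average over directions because a single pair of languages can share information that no other corpus reveals.

A *contrast* is a finitely supported $\beta:\mathcal A\to\mathbb R$ with $\sum_a\beta(a)=0$ and $\sum_a|\beta(a)|\le1$. It compares two weighted collections of outputs. Write
$$\beta[y]=\sum_a\beta(a)u(a,y),\qquad \operatorname{osc}(\beta)=\sup_y\beta[y]-\inf_y\beta[y].$$
Thus $\operatorname{osc}(\beta)$ measures how much the comparison depends on the reference. For a random contrast with finitely many possible values, define its *visibility*
$$\operatorname{vis}(\beta)=\sum_{a,a'}\big|\mathbb E\,\beta(a)\beta(a')\big|.$$

**Definition 2 (Agreement Modulus).** For $\eta\ge0$,
$$\omega_u(\eta)=\sup\{\mathbb E\operatorname{osc}(\beta):\operatorname{vis}(\beta)\le\eta\}.$$

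The function $\omega=\omega_u$ is nondecreasing, takes values in $[0,1]$, and vanishes at $0$. It is concave, because $\mathbb E\operatorname{osc}$ is linear and $\operatorname{vis}$ is convex in the law of $\beta$.

## 5 Approach

We make two changes to agreement training. The similarity $K$ is derived from the metric by duality. In addition, each hub supplies a negative teacher, which shows the student what zero-shot training got wrong on that hub.

### 5.1 Contrastive agreement

Write $K(\beta,\beta')=\sum_{a,a'}\beta(a)\beta'(a')K(a,a')$, and fix an integer $d\ge1$. A symmetric function $K:\mathcal A^2\to[-C,C]$ is a *certificate of value $w$* if every contrast satisfies
$$\operatorname{osc}(\beta)\le K(\beta,\beta)+w-C/d. \tag{1}$$
We do not require $K$ to be positive semidefinite. Taking $\beta=0$ shows that $C\le dw$.

**Lemma 3.** *Every metric has a certificate of value $\omega(1/d)$.*

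Fix a target $j$ and any reference $y_0$. Suppose hubs $h_1,\dots,h_{t-1}$ have supplied teachers $g_r^+,g_r^-\in\mathcal F_{h_rj}$. The objective for another source $i$ is
$$J_t^i(f)=\mathbb E\,u(f(X_i),y_0)+\frac1d\sum_{r<t}\mathbb E\Big[K\big(f(X_i),g_r^+(X_{h_r})\big)-K\big(f(X_i),g_r^-(X_{h_r})\big)\Big]. \tag{2}$$
The positive teacher $g_r^+$ is the hub's supervised model. The negative teacher $g_r^-$ is the model that the hub obtains by maximizing $J_r^{h_r}$, as though its direction were zero-shot. The objective (2) does not use the corpus $\{i,j\}$.

In the example of Section 3.2, a hub that can only output $W$ has identical teachers, so its contribution cancels.

### 5.2 Optimality by agreement

Informally, the differences between positive and negative teachers add up to a contrast. Each negative teacher maximizes (2), and this keeps the contrast small as measured by $K$. By (1), the positive teachers cannot then be much better than the negative ones. Conversely, a random contrast of low visibility can be turned into languages whose corpora conceal which model is better. These two arguments give our main result.

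**Theorem 4 (Minimax Optimality of Agreement).** *For every metric $u:\mathcal A\times\mathcal Y\to[0,1]$ and all integers $k,d$ with $1\le d\le k/8$,*
$$\frac{\omega_u(1/d)}{256}\ \le\ R_u\big(k,\,d(k-1)\big)\ \le\ 2\,\omega_u(1/d).$$
*The upper bound holds for all $d\le k-1$ and is attained by Algorithm 1, up to arbitrarily small optimization error. The lower bound holds already with two models per direction.*

The proofs are in Appendices A.1–A.3. They also give a dichotomy.

**Corollary 5.** *Let $\omega_0=\lim_{\eta\downarrow0}\omega_u(\eta)$.*

1. *If $\omega_0=0$, then for every $\delta>0$ there is a $d$ such that $R_u(k,dk)\le\delta$ for all $k\ge2$.*
2. *If $\omega_0>0$, then $R_u(k,m)\ge\frac{\omega_0}8\big(1-m/\binom k2\big)$ for all $k\ge2$ and all $m$.*

In particular, suppose some method has vanishing worst-case regret with $o(k^2)$ corpora. Then contrastive agreement reaches every fixed positive regret with $O(k)$ corpora.

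**Unrestricted translators.** Definition 1 requires $\hat f_{ij}\in\mathcal F_{ij}$. Some condition is needed for the lower bound, since a metric could have one output that scores perfectly against every reference. An alternative is to let the score include a known penalty $c_{ij}(x,a)\in[-1,1]$ that does not involve the reference:
$$U_{ij}(f)=\mathbb E\big[u(f(X_i),Y_j)-c_{ij}(X_i,f(X_i))\big].$$

**Proposition 6.** *Theorem 4 and Corollary 5 remain true if the supremum in Definition 1 also ranges over such penalties. Their lower bounds then hold with each $\mathcal F_{ij}$ consisting of all maps $\mathcal X_i\to\mathcal A$.*

### 5.3 Learning algorithm

> **Algorithm 1: Contrastive agreement training**
>
> **Input:** an integer $d\le k-1$, a certificate $K$, and a supervised learner.
>
> 1. Order the languages uniformly at random. The first $d$ are hubs. Collect every corpus that involves a hub.
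> 2. For each target $j$, delete $j$ from the order to obtain $h_1,h_2,\dots$, and perform steps 3 and 4.
> 3. For $t=1,\dots,d-1$, train $g_t^+\in\mathcal F_{h_tj}$ on the corpus $\{h_t,j\}$, and let $g_t^-$ maximize $J_t^{h_t}$ over $\mathcal F_{h_tj}$.
> 4. Draw $T$ uniformly from $[d]$. For sources $h_1,\dots,h_{T-1}$, return the supervised model. For every other source $i$, return a maximizer of $J_T^i$ over $\mathcal F_{ij}$.

Steps 3 and 4 use the same deterministic optimization rule. The languages $h_1,\dots,h_{d-1}$ are always hubs, so the required corpora are available. There are at most $d(k-1)$ of them.

**Theorem 7.** *Let $K$ be a certificate of value $w$, and fix a target $j$. Suppose the supervised learner, given each corpus $\{i,j\}$, would have regret at most $\varepsilon$ on average over $i\ne j$. If each objective (2) is maximized to within $\xi$, then*
$$\frac1{k-1}\sum_{i\ne j}\mathbb E\operatorname{reg}_{ij}(\hat f_{ij})\le 2w+\varepsilon+\xi.$$
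*Suppose instead that each bilingual and monolingual corpus has $N$ samples, each class has at most $B$ models, and all training maximizes empirical averages. Then the left side is at most*
$$2w+4(1+C)\sqrt{2\ln(2B^2)/N}.$$

**Supervised directions.** If the supervised learner is optimal, its models can be substituted on all collected pairs without increasing regret.

**Computation.** The algorithm assumes that we can optimize over the model classes, and Lemma 3 does not construct $K$ efficiently. For exact match and $n$-gram F1, one can take $K=\sqrt d\,u$, which has value $2/\sqrt d$ (Appendix A.4).

## 6 Results for common metrics

Outputs and references are now finite strings over a countably infinite vocabulary. Let $\ell,\ell'$ be the lengths of $a,y$, and let $\ell_n,\ell_n'$ be their numbers of $n$-grams. Let $m_n$ be the size of the intersection of their $n$-gram multisets. We consider exact match and three other metrics:

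- *$n$-gram F1* is $2m_n/(\ell_n+\ell_n')$, or $0$ if either string has no $n$-gram.
- *Sentence BLEU* (Papineni et al., 2002) is $\min(1,e^{1-\ell'/\ell})\prod_{n=1}^4(m_n/\ell_n)^{1/4}$, or $0$ if $\ell<4$.
- *Edit similarity* is $1-\operatorname{ed}(a,y)/\max(\ell,\ell',1)$, where $\operatorname{ed}$ is Levenshtein distance.

**Theorem 8.** *There are absolute constants $c_1,c_2>0$ such that the following bounds hold for $d\ge2$.*

| Metric | Lower bound on $\omega(1/d)$ | Upper bound on $\omega(1/d)$ |
|---|---|---|
| Exact match, $n$-gram F1 | $d^{-1/2}$ | $2d^{-1/2}$ |
| Sentence BLEU | $c_1(\log d)^{-5/4}$ | $c_2(\log d)^{-1/2}$ |
| Edit similarity | $1/4$ | $1$ |

By Theorem 4, these are also bounds on minimax regret, up to universal constants, when $d\le k/8$. The proof is in Appendices A.4 and A.5.

**Sentence length.** The BLEU lower bound uses length and vocabulary polylogarithmic in $d$. The edit similarity bound uses much longer strings. If length and vocabulary are fixed, every metric has $\omega(1/d)=O(d^{-1/2})$ by Lemma 10, with a constant that depends on them.

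**VC dimension does not decide the dichotomy.** Let $u$ be line–point incidence on the disjoint union of the planes $\mathbb F_q^2$. Its VC dimension is $2$. Draw a uniform point $y\in\mathbb F_q^2$. For each slope $t\in\mathbb F_q$, let $b_t$ be the point mass on the line of slope $t$ through $y$, minus the uniform distribution on lines of that slope. The $b_t$ are centered and pairwise independent, so $\beta=\frac1{2q}\sum_tb_t$ has visibility at most $1/q$. Also $\beta[y]=\frac12(1-1/q)$, while $\beta[y']\le0$ for $y'\neq y$. Hence $\omega_0\ge1/2$.

## 7 Conclusion

We determined the minimax average regret of zero-shot translation with $d\le k/8$ corpora per language, up to universal constants, for every bounded sentence-level metric. One modulus yields both the hardest distributions and an agreement objective that matches them. In this worst-case sense, whenever bilingual corpora permit zero-shot generalization, agreement achieves it.

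Our results do not cover unbounded losses such as cross-entropy, or corpora from mismatched domains. The exact exponent for BLEU remains open, as does a characterization for unrestricted translators without penalties. Theorem 4 uses no property of text, so it applies equally to prediction between many modalities observed in pairs.

## A Appendices

### A.1 Existence of certificates

*Proof of Lemma 3.* Put $\eta=1/d$. The concave, nondecreasing function $\omega$ has a supergradient $C\ge0$ at $\eta$. Every random contrast therefore satisfies
$$\mathbb E\operatorname{osc}(\beta)\le\omega(\operatorname{vis}(\beta))\le C\operatorname{vis}(\beta)+\omega(\eta)-C\eta.$$
By the definition of visibility, $C\operatorname{vis}(\beta)=\max_{|K|\le C}\mathbb E\,K(\beta,\beta)$.

Fix a finite set of contrasts. Only finitely many entries of $K$ affect them, so von Neumann's minimax theorem gives one $K$ with $|K|\le C$ that satisfies (1) for all of them, with $w=\omega(\eta)$.

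Each contrast imposes a closed condition on the cube $[-C,C]^{\mathcal A\times\mathcal A}$, which is compact in the product topology. Hence some $K$ satisfies (1) for every contrast. Averaging $K$ with its transpose leaves $K(\beta,\beta)$ unchanged. ∎

### A.2 Proof of the upper bound

*Proof of Theorem 7.* Fix the target $j$ and the ordering. For the analysis, define $g_d^\pm$ by the rule in step 3 as well. Let
$$\Delta_t=U_{h_tj}(g_t^+)-U_{h_tj}(g_t^-),\qquad \xi_t=J_t^{h_t}(g_t^+)-J_t^{h_t}(g_t^-).$$
Draw $(X_1,\dots,X_k)\sim P$. Writing $\delta_a$ for a point mass, set
$$b_t=\frac{\delta_{g_t^+(X_{h_t})}-\delta_{g_t^-(X_{h_t})}}{2d},\qquad \beta=\sum_{t=1}^db_t.$$
Every realization of $\beta$ is a contrast, and $\mathbb E\,\beta[Y_j]=\frac1{2d}\sum_t\Delta_t$. By (2),
$$\frac{\xi_t}{2d}=\mathbb E\Big[b_t[y_0]+2\sum_{r<t}K(b_t,b_r)\Big].$$
Sum over $t$. Since $K$ is symmetric and $K(b_t,b_t)\le C/d^2$,
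$$\frac1{2d}\sum_t\xi_t\ \ge\ \mathbb E\big[\beta[y_0]+K(\beta,\beta)\big]-\frac Cd.$$
On the other hand, (1) gives the pointwise inequality
$$\beta[Y_j]\le\beta[y_0]+K(\beta,\beta)-\frac Cd+w.$$
Combining them, for every ordering,
$$\frac1d\sum_t\Delta_t\le2w+\frac1d\sum_t\xi_t. \tag{3}$$

Now let the ordering be random. Given $h_1,\dots,h_{t-1}$, the models returned when $T=t$ are determined, and $h_t$ is uniform among the remaining $k-t$ sources. The model returned for $h_t$ is $g_t^-$. Each $h_r$ is marginally uniform among all sources, so $\mathbb E\operatorname{reg}(g_r^+)=\bar\varepsilon$, where $\bar\varepsilon\le\varepsilon$ is the average supervised regret. The expected average regret when $T=t$ is therefore
$$\frac{t-1}{k-1}\bar\varepsilon+\frac{k-t}{k-1}\big(\bar\varepsilon+\mathbb E\Delta_t\big)=\bar\varepsilon+\lambda_t\,\mathbb E\Delta_t,\qquad\lambda_t=\frac{k-t}{k-1}.$$

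The derivation of (3) applies unchanged with all sums stopped at any $s\le d$. Indeed, $\sum_{t\le s}b_t$ is a contrast, and its diagonal terms sum to at most $C/d$. As $\xi_t\le\xi$, we get
$$\sum_{t\le s}\mathbb E\Delta_t\le d(2w+\xi)\qquad\text{for all }s\le d.$$
The weights $\lambda_t$ are nonnegative and decreasing, with $\lambda_1=1$. Summation by parts gives $\sum_t\lambda_t\mathbb E\Delta_t\le d(2w+\xi)$. Averaging over $T$ proves the first claim. Note that only $\mathbb E\xi_t\le\xi$ was needed.

For finite samples, imagine that all corpora are drawn in advance, independently of the ordering. The identities above hold conditionally on the samples, with $J$ still denoting the population objective. Put $e_N=\sqrt{2\ln(2B^2)/N}$. By Hoeffding's maximal inequality, the expected largest deviation of empirical from true means, over at most $B^2$ functions with values in $[-1,1]$, is at most $e_N$.

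Apply this to the first term of (2), and to all pairs of models in $\mathcal F_{h_tj}\times\mathcal F_{h_rj}$ for each $r<t$. The empirical objective then has expected uniform error at most $(1+2C)e_N$, however the teachers were chosen. Thus $\mathbb E\xi_t\le2(1+2C)e_N$. Likewise $\mathbb E\bar\varepsilon\le2e_N$. Adding these proves the second claim. ∎

With infinite corpora, $\varepsilon$ and $\xi$ can be made arbitrarily small. Lemma 3 then gives the upper bound of Theorem 4. Part 1 of Corollary 5 follows by choosing $d$ with $2\omega(1/d)\le\delta$, and collecting all corpora when $k\le d$.

### A.3 Proof of the lower bound

Fix an output $a_0$. We first construct signs that are informative about quality but invisible in pairs.

**Lemma 9.** *Let $n\ge2$ be even and $0<\gamma<\omega(1/n)/4$. There are finitely valued random variables $Y\in\mathcal Y$ and $(A_t,S_t)\in\mathcal A\times\{\pm1\}$, $t\in[n]$, such that:*

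1. *For $t\ne t'$, the pair $(S_t,S_{t'})$ is uniform and independent of $(A_t,A_{t'})$.*
2. *For every $t$, $\ \mathbb E\,S_t\big(u(A_t,Y)-u(a_0,Y)\big)\ge\gamma$.*

*Proof.* Choose a random contrast with $\mathbb E\operatorname{osc}(\beta)>4\gamma$ and visibility $\mu\le1/n$. Put $M(a,a')=\mathbb E\beta(a)\beta(a')$. This matrix is symmetric and nonzero, so $\mu>0$.

Multiplying $\beta$ by an independent uniform sign changes neither $M$ nor $\operatorname{osc}$. We may therefore assume that $\beta$ and $-\beta$ have the same law. Then $\mathbb E\sup_y\beta[y]=\frac12\mathbb E\operatorname{osc}(\beta)$, and we can choose references $y(\beta)$ with $\mathbb E\,\beta[y(\beta)]\ge2\gamma$.

We mix two distributions. For fixed $t\ne t'$ and $a,a'$, let $I$ be the indicator of $\{A_t=a,A_{t'}=a'\}$.

*Signal.* Draw $\beta$ and set $Y=y(\beta)$. Independently for each $t$, let $(A_t,S_t)=(a,\operatorname{sign}\beta(a))$ with probability $|\beta(a)|$. With the remaining probability, use $a_0$ and a uniform sign. Then $\mathbb E[S_t\mathbf 1\{A_t=a\}\mid\beta]=\beta(a)$. The conditional law of $A_t$ is the same under $\beta$ and $-\beta$. Hence
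$$\mathbb E\,S_tI=\mathbb E\,S_{t'}I=0,\qquad \mathbb E\,S_tS_{t'}I=M(a,a').$$
Since $\beta$ sums to zero, the expectation in part 2 equals $\mathbb E\,\beta[Y]\ge2\gamma$.

*Mask.* Set $Y=y_0$ and draw a uniform perfect matching of $[n]$. Independently for each matched pair, draw its outputs $(a,a')$ with probability $|M(a,a')|/\mu$. Draw its signs uniformly, subject to their product being $-\operatorname{sign}M(a,a')$. Two given indices are matched with probability $1/(n-1)$, so
$$\mathbb E\,S_tI=\mathbb E\,S_{t'}I=0,\qquad \mathbb E\,S_tS_{t'}I=-\frac{M(a,a')}{\mu(n-1)}.$$
The expectation in part 2 is zero.

Use the signal with probability $1/(1+\mu(n-1))\ge1/2$, and the mask otherwise. All three moments now vanish for every $a,a'$, which is part 1. Part 2 holds because the signal has probability at least $1/2$. ∎

*Proof of the lower bound in Theorem 4.* Let $n$ be the least power of two with $n\ge8d$, and let $q$ be the least power of two with $q\ge k$. Then $n<16d$, $q<2k$ and $n\le q$. If $\omega(1/n)=0$, concavity gives $\omega(1/d)=0$ and there is nothing to prove. Otherwise fix $\gamma$ as in Lemma 9.

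**Assigning indices.** Identify the languages with distinct elements of $\mathbb F_q$. Let $\pi$ be an $\mathbb F_2$-linear surjection from $\mathbb F_q$ onto a space of $n$ elements, which we identify with $[n]$. Set $\tau_j(i)=\pi(ji)$. For $i\ne h$, multiplication by $i-h$ is a bijection. So at most $q/n$ targets $j$ satisfy $\tau_j(i)=\tau_j(h)$.

**Languages and models.** For each $j$, take an independent copy $\big(Y_j,(A^j_t,S^j_t)_t\big)$ of the variables in Lemma 9. Given signs $\theta=(\theta_{ij})_{i\ne j}$, define $P_\theta$ by
$$X_i=\Big(Y_i,\ \big(A^j_{\tau_j(i)},\ \theta_{ij}S^j_{\tau_j(i)}\big)_{j\ne i}\Big).$$
Let $\mathcal F_{ij}=\{f^+,f^-\}$. The model $f^\sigma$ reads the entry $(a,s)$ for target $j$. It outputs $a$ if $s=\sigma$, and $a_0$ otherwise. The classes do not depend on $\theta$. By part 2 of Lemma 9,
$$U_{ij}(f^{\theta_{ij}})-U_{ij}(f^{-\theta_{ij}})\ge\gamma. \tag{4}$$

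**What a corpus reveals.** By part 1 of Lemma 9, monolingual laws do not depend on $\theta$. The law of $(X_i,X_h)$ is a product over the copies $j$, with three kinds of factor:

- If $j\notin\{i,h\}$ and $\tau_j(i)\ne\tau_j(h)$, the factor does not depend on $\theta$.
- If $j\notin\{i,h\}$ and $\tau_j(i)=\tau_j(h)$, it depends only on $\theta_{ij}\theta_{hj}$.
- The factors $j=h$ and $j=i$ depend only on $\theta_{ih}$ and $\theta_{hi}$, respectively.

Each corpus is therefore determined by at most $2+q/n$ known parities of $\theta$.

**Counting.** Draw $\theta$ uniformly, fix the method's random choices, and answer each request by revealing these parities. After $m$ requests, $\theta$ is conditionally uniform on an affine subspace over $\mathbb F_2$ of codimension at most $m(2+q/n)$. This holds for adaptive requests too, since the transcript determines which parities were asked for.

On such a subspace every coordinate is either constant or unbiased, and the number of constant coordinates is at most the codimension. For $m=d(k-1)$ this number is at most
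$$(k-1)(2d+k/4)\le k(k-1)/2.$$
By (4), each unbiased coordinate contributes conditional expected regret at least $\gamma/2$. Some $\theta$ therefore gives expected average regret at least $\gamma/4$. Let $\gamma\uparrow\omega(1/n)/4$. Monotonicity and concavity give
$$R_u(k,d(k-1))\ge\frac{\omega(1/(16d))}{16}\ge\frac{\omega(1/d)}{256}.\qquad∎$$

*Proof of Corollary 5, part 2.* Use the same construction with an even $n\ge k$ and $\tau_j(i)=i$. Each corpus now reveals only two signs, so at least $k(k-1)-2m$ signs remain unbiased. Each costs at least $\gamma/2$, and we may let $\gamma\uparrow\omega_0/4$. ∎

*Proof of Proposition 6.* For the upper bound, subtract $\mathbb E\,c_{ij}(X_i,f(X_i))$ from (2). This changes $\Delta_t$ and $\xi_t$ by the same amount, so (3) and its partial-sum versions still hold.

For the lower bounds, use $P_\theta$ and allow all translators. Fix a direction $i\to j$, write $(A,S,Y)$ for its variables, and put $G=u(A,Y)-u(a_0,Y)$. Assign penalty $0$ to the output $a_0$, penalty $\mathbb E[G\mid A]$ to the displayed output $A$, and penalty $1$ to every other output. These penalties do not depend on $\theta$, and they are consistent when $A=a_0$. An output outside $\{A,a_0\}$ never scores more than $a_0$.

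The entries of $X_i$ from other copies are independent of copy $j$, and their law does not depend on $\theta$. If $\theta_{ij}$ is conditionally unbiased, the displayed sign is also independent of $(A,Y)$. The outputs $A$ and $a_0$ then have equal conditional expected scores, so every translator has expected score at most $\mathbb E\,u(a_0,Y)$. The translator $f^{\theta_{ij}}$ exceeds this by
$$\mathbb E\,\mathbf 1\{S=1\}\big(G-\mathbb E[G\mid A]\big)=\tfrac12\mathbb E\,SG\ge\gamma/2.$$
Regret on the other directions is nonnegative, so both counting arguments apply unchanged. ∎

### A.4 Details on the $n$-gram metrics

The factorization norm $\gamma_2(v)$ is the infimum of $\sup_a\|\phi(a)\|\sup_y\|\psi(y)\|$ over Hilbert space representations $v(a,y)=\langle\phi(a),\psi(y)\rangle$. Direct sums show that it is subadditive. Tensor products show that it is submultiplicative under pointwise products.

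**Lemma 10.** *For every $v$, $\ \omega_u(\eta)\le2\|u-v\|_\infty+2\gamma_2(v)\sqrt\eta$.*

*Proof.* Put $\Phi=\sum_a\beta(a)\phi(a)$. Then $\operatorname{osc}(\beta)\le2\|u-v\|_\infty+2\|\Phi\|\sup\|\psi\|$. Expanding the square gives $\mathbb E\|\Phi\|^2\le\operatorname{vis}(\beta)\sup\|\phi\|^2$. Apply Cauchy–Schwarz. ∎

**Exact match and F1.** Represent a multiset by the indicator vector of its pairs (element, occurrence number). Then $\rho_n=m_n/\sqrt{\ell_n\ell_n'}$ is an inner product of unit vectors. So is
$$\frac{2\sqrt{\ell_n\ell_n'}}{\ell_n+\ell_n'}=\int_0^\infty\sqrt{2\ell_n}\,e^{-\ell_nx}\,\sqrt{2\ell_n'}\,e^{-\ell_n'x}\,dx.$$
F1 is their product. Thus both F1 and exact match have the form $\langle\phi(a),\phi(y)\rangle$ with $\|\phi\|\le1$, where for F1 we set $\phi=0$ on strings with no $n$-gram. Lemma 10 gives $\omega(\eta)\le2\sqrt\eta$. Moreover,
$$\operatorname{osc}(\beta)\le2\|\Phi\|\le\sqrt d\,\|\Phi\|^2+1/\sqrt d,$$
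so $K=\sqrt d\,u$ is a certificate of value $2/\sqrt d$.

For the lower bound, take strings $a,b$ of length $n$ with no common token. The fixed contrast $\sqrt\eta\,(\delta_a-\delta_b)/2$ has visibility $\eta$ and oscillation $\sqrt\eta$.

**BLEU, upper bound.** BLEU vanishes unless $\ell,\ell'\ge4$, so we assign zero feature vectors to shorter strings. Put $\rho=\rho_1\rho_2\rho_3\rho_4$. Then $0\le\rho\le1$, $\gamma_2(\rho)\le1$, and
$$\mathrm{BLEU}=\frac{\kappa(\ell')}{\kappa(\ell)}\,W(\ln\ell'-\ln\ell)\,\rho^{1/4},$$
where
$$\kappa(\ell)=\prod_{n=1}^4\Big(\frac{\ell-n+1}{\ell}\Big)^{1/8}\in[\tfrac12,1],\qquad W(x)=e^{x/2}\min(1,e^{1-e^x}).$$
The function $W$ is absolutely continuous, and $W,W'\in L^2(\mathbb R)$. Its Fourier transform is therefore integrable. Fourier inversion shows that $W(\ln\ell'-\ln\ell)$ has finite $\gamma_2$ norm. Hence the entire factor in front of $\rho^{1/4}$ has $\gamma_2$ norm $O(1)$, and in particular is bounded.

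By Jackson's theorem, $|x|^{1/2}$ is within $O(D^{-1/2})$ on $[-1,1]$ of a polynomial of degree at most $2D$. We may take it to be even, say $Q(x^2)$. Its Chebyshev coefficients are $O(1)$, and the absolute coefficients of the $s$th Chebyshev polynomial sum to at most $(1+\sqrt2)^s$. So the absolute coefficients of $Q$ sum to $O(6^D)$. Replacing $\rho^{1/4}$ by $Q(\rho)$ in Lemma 10 gives
$$\omega(1/d)=O\big(D^{-1/2}+6^Dd^{-1/2}\big).$$
Take $D=\lceil(\ln d)/8\rceil$.

**BLEU, lower bound.** Encode a vector in $\mathbb Z_3^L$ as $L$ blocks. Each block has its own tokens $p,q,x_0,x_1,x_2,z_0,z_1,z_2$. A coordinate of value $v$ is written as the concatenation, over $r\in\mathbb Z_3$, of
$$x_r\ \ p\ \ q\ \ z_{r+v}\ \ \diamond,$$
where outputs and references use different separators $\diamond$. Whatever its two values, each block contributes $12$ unigram, $9$ bigram and $6$ trigram matches. It contributes three 4-gram matches if the values agree, and none otherwise. Both strings have length $15L$. If the vectors agree in $t$ coordinates, then
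$$\mathrm{BLEU}=\lambda\,(t/L)^{1/4},\qquad \lambda\ge1944^{1/4}/15>2/5, \tag{5}$$
where $\lambda$ depends only on $L$.

Let $D\ge256$, $s=D^3$ and $L=8D^5$. We use the following lemma of Nisan and Szegedy (1994). If a real polynomial takes values in an interval of length $\Lambda$ at $0,1,\dots,s$, and its derivative has absolute value at least $c$ somewhere in $[0,s]$, then its degree is at least $\sqrt{cs/(c+\Lambda)}$.

Suppose a polynomial on $\{0,1\}^s$ approximates $|z|^{1/4}$ within $1/4$, where $|z|$ is Hamming weight. Symmetrizing gives a univariate polynomial of no larger degree, to which the lemma applies with $c=1/2$ and $\Lambda=s^{1/4}+1/2$. Its degree is at least $s^{3/8}/2\ge D$. By linear programming duality, there is a $\chi:\{0,1\}^s\to\mathbb R$, orthogonal to all polynomials of degree less than $D$, with
$$\sum_z|\chi(z)|=1,\qquad\sum_z\chi(z)|z|^{1/4}\ge\tfrac14.$$

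Let $y\in\{0,1\}^L$, let $V\subset[L]$ have size $s$, and index $z\in\{0,1\}^s$ by $V$ in increasing order. Define $a(y,V,z)$ to equal $2$ outside $V$. At $b\in V$, let it equal $y_b$ if $z_b=1$ and $1-y_b$ otherwise. Identifying vectors with their encodings, set
$$\beta_{y,V}=\sum_z\chi(z)\,\delta_{a(y,V,z)},\qquad \beta_y=\mathbb E_V\,\beta_{y,V},$$
where $V$ is uniform. These are contrasts. Now take $y$ uniform.

If $|V\cap V'|<D$, then $\mathbb E_y\,\beta_{y,V}(a)\beta_{y,V'}(a')=0$ for all $a,a'$. Indeed, the second factor does not depend on the coordinates of $y$ in $V\setminus V'$. The first factor is either identically zero, or its average over those coordinates is the average of $\chi$ on a subcube with fewer than $D$ fixed coordinates. That average is zero by orthogonality. Every other pair $V,V'$ contributes a matrix of $\ell_1$ norm at most $1$. Hence
$$\operatorname{vis}(\beta_y)\le\Pr\big(|V\cap V'|\ge D\big)\le\binom sD\Big(\frac sL\Big)^D\le\Big(\frac e8\Big)^D\le2^{-D}.$$
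By (5), $\beta_y[y]\ge L^{-1/4}/10$, while the empty reference gives $0$. Thus $\omega(2^{-D})\ge(8D^5)^{-1/4}/10$. Take $D=\max(256,\lceil\log_2d\rceil)$.

### A.5 Details on edit similarity

Fix $n\ge2$ and $\zeta>0$. Consider the connected bipartite graph with vertex classes $[n]\times\{\pm1\}$ and $\{\pm1\}^n$, in which $\sigma$ is adjacent to $(t,\sigma_t)$ for each $t$. We construct strings $w_v$ of a common length $\ell$ such that, for vertices on opposite sides,
$$u(w_v,w_{v'})\ge\tfrac12-\zeta\ \text{ if they are adjacent},\qquad u(w_v,w_{v'})\le\tfrac14\ \text{ otherwise}. \tag{6}$$

**The strings.** Let $E$ be the edge set. For $p\in\mathbb F_2^E$, let the *block* $W_0(p)$ list the tokens $(Z,p|_Z)$ over all $Z\subseteq E$, in a fixed order. The tokens in a block are distinct. Blocks $W_0(p)$ and $W_0(p')$ share a fraction $2^{-|p+p'|}$ of their tokens, at identical positions.

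Let $z_1,\dots,z_r$ be a basis of the cycle space, and choose an integer $H\ge r/\zeta$. Define $W_s(p)$ as $H$ repetitions of the concatenation $W_{s-1}(p)\,W_{s-1}(p+z_s)$. Let $p_v$ be the edge set of a path from a fixed root to $v$, and put $w_v=W_r(p_v)$.

**Adjacent vertices.** Moving the first copy of $W_{s-1}(p)$ to the end turns $W_s(p)$ into $W_s(p+z_s)$. This takes at most $|W_s(p)|/H$ edits. Induction on $s$ gives
$$\operatorname{ed}\big(W_s(p),W_s(p+z)\big)\le\frac sH|W_s(p)|\qquad\text{for }z\in\operatorname{span}(z_1,\dots,z_s).$$
If an edge $e$ joins $v$ and $v'$, then $p_{v'}=p_v+z+e$ for some $z$ in the cycle space. Adding $z$ costs at most $\zeta\ell$ edits, and adding $e$ changes half of the tokens. This proves the first part of (6).

**Nonadjacent vertices.** Such vertices on opposite sides are at distance at least $3$. The parameters of any block of $w_v$ and any block of $w_{v'}$ sum to an edge set whose odd-degree vertices are exactly $v$ and $v'$. This set contains a path between them, so the two blocks share at most $1/8$ of their tokens.

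If each string has $b$ blocks, a common subsequence uses at most $2b-1$ pairs of blocks, since its matches are monotone. Its length is thus at most $\ell/4$. An edit script must then make at least $3\ell/4$ edits, which proves the second part of (6).

**The contrast.** For uniform $\sigma\in\{\pm1\}^n$, let
$$\beta_\sigma=\frac1{2n}\sum_t\sigma_t\big(\delta_{w_{(t,+1)}}-\delta_{w_{(t,-1)}}\big).$$
The signs are independent and centered, so $\operatorname{vis}(\beta_\sigma)\le1/n$. By (6),
$$\beta_\sigma[w_\sigma]\ge\tfrac18-\tfrac\zeta2,\qquad \beta_\sigma[w_{-\sigma}]\le-\tfrac18+\tfrac\zeta2.$$
Hence $\omega(1/n)\ge1/4-\zeta$. Since $n$ and $\zeta$ are arbitrary, this completes the proof of Theorem 8. ∎
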